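# A Short Proof of Consistency for Threshold and Quantile Interactive Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic treatment regime adapts each of a series of treatments to what is known about the patient at the time. Linn, Laber and Stefanski introduced two estimators of such regimes, one targeting the probability of exceeding a threshold and the other a quantile of the response. We give short, self-contained consistency proofs for both. A single linear inequality, obtained by minimizing patient by patient, reduces the quantile problem to the threshold problem. The quantile theorem is false as printed in their preprint, and we give a counterexample. We prove it under a condition that is necessary and sufficient, and hence in every model for which it is true. The condition is automatic when the error distribution function is strictly increasing, and in that case their assumption excluding ties can be dropped.

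KEYWORDS: Dynamic Treatment Regime; Plug-in Rule; Quantile Optimization; Regret Bound.

## 1. Introduction

A dynamic treatment regime specifies, at each stage of care, which treatment a patient should receive given the history observed so far. An estimated regime is judged by the distribution of the response among future patients who follow it. When the criterion is a mean or a probability, small errors in the fitted model cause only a small loss. A quantile is more delicate, because a small change in a distribution function can move it a long way.

Direct-search methods form one approach to quantile-optimal regimes. Wang et al. (2018) maximize an estimated quantile over a prespecified class of rules. Xia, Zhang and Kong (2025) solve a sequence of classification problems and derive rates by empirical process methods, under complexity, margin and local growth conditions. Lei and Qu (2026) prove consistency over a restricted class by establishing convergence to a set of optimal rules and then imposing a crossing condition on that set.

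Regression-based methods form a second approach. Linn, Laber and Stefanski (2014), hereafter LLS, extend Interactive Q-learning (Laber et al., 2014) to threshold probabilities (TIQ-learning) and quantiles (QIQ-learning). They state three theorems: threshold-optimal regimes approach the optimal quantile (their Theorem 2.2), TIQ-learning is consistent (Theorem 2.7), and QIQ-learning is consistent (Theorem 2.8). Their development rests on a four-part lemma about the quantiles of threshold-optimal rules and on further lemmas in a supplement. The direct-search results above concern other estimators and other hypotheses.

The reduction of quantile optimization to threshold optimization also appears in work on Markov decision processes (Filar et al., 1995; Gilbert et al., 2016; Xia and Pan, 2025). Both LLS and Gilbert et al. observe that a rule which is best for the threshold equal to the optimal quantile can fail to attain that quantile.

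We treat all three theorems of LLS without using any of their lemmas. For thresholds we use the familiar bound on the regret of a plug-in rule (Devroye et al., 1996, Ch. 2; see Qian and Murphy, 2011, for treatment rules). For quantiles we add one step, inequality (7) below, in the spirit of the Lagrange multiplier method for constrained decision processes (Altman, 1999). This step makes it unnecessary to prove that the estimated rule converges, or even that the estimated optimal quantile does. The only limit theorems in the consistency proofs are dominated convergence and the law of large numbers at two fixed points.

Theorem 2.8 of LLS cannot be proved exactly as printed, because it has a counterexample (Section 3). We prove it under one added condition and show that this condition cannot be weakened. All references to LLS are to the main text of the arXiv version; we have not examined the supplement or the wording of the journal version.

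## 2. Generalized Interactive Q-learning

The data are $n$ independent copies of $(X_1,A_1,X_2,A_2,Y)$, with treatments $A_t\in\{-1,1\}$ and a real response $Y$, larger values being preferred. The histories are $H_1=X_1$ and $H_2=(H_1,A_1,X_2)$. A regime $\pi=(\pi_1,\pi_2)$ is a pair of measurable maps from histories to treatments. We write $h$ and $a$ for a first-stage history and treatment, $\mu(dh)$ for the law of $H_1$, and $\mu(dh_2\mid h,a)$ for the conditional law of $H_2$.

We make the usual causal assumptions:

- (C1) The observed $H_2$ and $Y$ are the potential outcomes of the treatments received.
- (C2) Given $H_t$, the treatment $A_t$ is independent of the potential outcomes.
- (C3) The treatment probabilities given $H_t$ are bounded away from zero.

Let $\mathrm{pr}^\pi$ denote the law of the potential response under $\pi$. The g-computation formula (Robins, 1986) states that, for every Borel set $B$,

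$$
\mathrm{pr}^\pi(Y\in B)=\iint \mathrm{pr}\{Y\in B\mid H_2=h_2,\,A_2=\pi_2(h_2)\}\;\mu\{dh_2\mid h,\pi_1(h)\}\,\mu(dh). \tag{1}
$$

Fix $\tau\in(0,1)$ and put $q^\pi=\inf\{y:\mathrm{pr}^\pi(Y\le y)\ge\tau\}$. In (1) with $B=[y,\infty)$, choose $\pi_2$ to maximize the integrand and then $\pi_1$ to maximize the inner integral. The resulting regime $\pi^y$ maximizes $\mathrm{pr}^\pi(Y\ge y)$. The following is Theorem 2.2 of LLS without its surjectivity hypothesis. All proofs are in Section 5.

**Theorem 2.1.** *Assume (C1)–(C3). Then $\bar q=\sup_\pi q^\pi$ is finite, and for every $\zeta>0$ the regime $\pi^{\bar q-\zeta}$ has $\tau$th quantile at least $\bar q-\zeta$.*

### 2.1 Threshold Interactive Q-learning

From now on we adopt the model of LLS,

$$Y=m(H_2)+A_2c(H_2)+\epsilon,$$

where $\epsilon$ is independent of $(H_2,A_2)$ and has distribution function $F_\epsilon$. By (1), the rule $\pi_2^*=\mathrm{sgn}(c)$, with $\mathrm{sgn}(0)=1$, is optimal at the second stage for every threshold.

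Let $G(\cdot\mid h,a)$ be the law of $\{m(H_2),c(H_2)\}$ given $H_1=h$ and $A_1=a$. For a first-stage rule $\rho$, define

$$
I(y,h,a)=\int F_\epsilon(y-u-|v|)\,dG(u,v\mid h,a),
$$

$$
P_\rho(y)=\int I\{y,h,\rho(h)\}\,\mu(dh),\qquad M(y)=\int\min_a I(y,h,a)\,\mu(dh).
$$

Then $P_\rho$ is the distribution function of the response under $(\rho,\pi_2^*)$, and for every regime

$$
\mathrm{pr}^{\pi}(Y\le y)\ \ge\ P_{\pi_1}(y)\ \ge\ M(y). \tag{2}
$$

Put $d(h,y)=I(y,h,-1)-I(y,h,1)$. The rule $\Gamma(h,y)=\mathrm{sgn}\{d(h,y)\}$ minimizes $I(y,h,\cdot)$, so the regime $\{\Gamma(\cdot,y),\pi_2^*\}$ attains equality in (2).

Given estimators $\hat m,\hat c,\hat F_\epsilon,\hat G$, define $\hat\pi_2^*$, $\hat I$ and $\hat\Gamma$ by substitution. The TIQ-learning regime for the threshold $\lambda$ is $\hat\pi^{\rm TIQ}_\lambda=\{\hat\Gamma(\cdot,\lambda),\hat\pi_2^*\}$.

As usual, estimators are jointly measurable in the data and their arguments, and $\hat G(\cdot\mid h,a)$ is a probability distribution. An estimated regime is evaluated on a new patient with the data held fixed. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over the data.

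### 2.2 Quantile Interactive Q-learning

The target and its estimator are

$$
y^*=\inf\{y:M(y)\ge\tau\},\qquad \hat y=\inf\{y:\hat M(y)\ge\tau\},
$$

where $\hat M(y)=n^{-1}\sum_{i=1}^n\min_a\hat I(y,H_{1i},a)$. The QIQ-learning regime is $\hat\pi^{\rm QIQ}=\{\hat\Gamma(\cdot,\hat y),\hat\pi_2^*\}$. We denote the true $\tau$th quantile of the response under this regime by $\hat q$.

Suppose that $F_\epsilon$ is continuous. By dominated convergence, $I(\cdot,h,a)$, $P_\rho$ and $M$ are continuous distribution functions. In particular,

$$
M(y^*)=\tau,\qquad M(s)<\tau\quad\text{for } s<y^*.
$$

By (2), $q^\pi\le y^*$ for every regime $\pi$.

Let $q_\rho$ be the $\tau$th quantile of $P_\rho$. The rules that are optimal for the threshold $y^*$ are those with $P_\rho(y^*)=\tau$, and $\Gamma(\cdot,y^*)$ is one of them. Define

$$
\underline y=\inf\{q_\rho:P_\rho(y^*)=\tau\}\ \le\ y^* .
$$

Following LLS, we write $f(y^*)$ for the quantile $q_\rho$ of the particular rule $\rho=\Gamma(\cdot,y^*)$.

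### 2.3 Theoretical results

The assumptions of LLS are as follows. Limits are in probability and hold for each $h$, $a$ and $h_2$.

- **A1.** $\hat m(h_2)\to m(h_2)$ and $\hat c(h_2)\to c(h_2)$.
- **A2.** $F_\epsilon$ is continuous, $\hat F_\epsilon$ is a distribution function, and $\sup_z|\hat F_\epsilon(z)-F_\epsilon(z)|\to0$.
- **A3.** $\int|d\hat G(\cdot\mid h,a)-dG(\cdot\mid h,a)|\to0$.
- **A4.** $n^{-1}\sum_i\int|d\hat G(\cdot\mid H_{1i},a)-dG(\cdot\mid H_{1i},a)|\to0$.
- **A5.** $\mathrm{pr}\{d(H_1,y^*)=0\}=0$.

**Theorem 2.2** (Consistency of TIQ-learning). *Assume A1–A3. Then $\mathrm{pr}^{\hat\pi^{\rm TIQ}_\lambda}(Y>\lambda)$ converges in probability to the optimal value $1-M(\lambda)$, uniformly in $\lambda$.*

**Theorem 2.3** (Consistency of QIQ-learning). *Assume A1–A4. For every $y<\underline y$,*

$$\mathbb P(y<\hat q\le y^*)\to1 .$$

*Hence $\hat q\to y^*$ in probability whenever $\underline y=y^*$. This equality holds if either*

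*(i) $F_\epsilon$ is strictly increasing, or*

*(ii) A5 holds and $f(y^*)=y^*$.*

**Theorem 2.4** (Necessity). *Let $F_\epsilon$ be continuous and let $\rho$ satisfy $P_\rho(y^*)=\tau$. There are estimators satisfying A1–A4 for which $\mathbb P(\hat q=q_\rho)\to1$. Consequently, QIQ-learning is consistent for all estimators satisfying A1–A4 if and only if $\underline y=y^*$.*

**Remark 2.5.** Theorem 2.8 of LLS asserts that $\hat q\to y^*$ under A1–A5. Apply Theorem 2.4 with $\rho=\Gamma(\cdot,y^*)$. It shows that this assertion can hold in a given model only if $f(y^*)=y^*$, that is, only if the regime being estimated is itself quantile-optimal. Theorem 2.3(ii) proves the assertion in every such model. Part (i) covers, for example, normal errors, and does not need A5.

## 3. A Counterexample

Assumptions A1–A5 do not imply $f(y^*)=y^*$, and inconsistency can occur with an ordinary estimator.

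Take $\tau=1/2$, and randomize both treatments with equal probabilities. Let $H_1\sim\mathrm{Unif}(0,1)$, $\epsilon\sim\mathrm{Unif}(-1,1)$ and $Y=X_2+\epsilon$, so that $m(H_2)=X_2$ and $c=0$. If $A_1=-1$, set $X_2=-H_1$. If $A_1=1$, let $X_2$ be $-2$ or $2$ with equal probabilities, independently of $H_1$. Then

$$
I(y,h,-1)=F_\epsilon(y+h),\qquad I(y,h,1)=\tfrac12F_\epsilon(y+2)+\tfrac12F_\epsilon(y-2).
$$

The second function is below $1/2$ for $y<-1$ and equals $1/2$ on $[-1,1]$. The first is below $1/2$ exactly when $h<-y$. Therefore $M(y)<1/2$ for $y<0$ and $M(0)=1/2$, which gives $y^*=0$.

Since $d(h,0)=h/2>0$, A5 holds and $\Gamma(\cdot,0)\equiv1$. This rule has median $f(y^*)=-1$.

Now treat every part of the model as known except $\mathrm{pr}(X_2=-2\mid A_1=1)$, and estimate that probability by the sample proportion $\hat p$. Assumptions A1–A4 hold.

Suppose that $\hat p<1/2$. For $y\le1$ we have $\hat M(y)\le\hat p<1/2$, so $\hat y\ge1$. It follows that

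$$\hat I(\hat y,h,-1)=1\ge\hat I(\hat y,h,1)\quad\text{for all }h\in(0,1).$$

Thus $\hat\Gamma(\cdot,\hat y)\equiv1$ and $\hat q=-1$. Because $\mathbb P(\hat p<1/2)\to1/2$, the quantile $\hat q$ does not converge in probability to $y^*=0$.

## 4. Discussion

The consistency of QIQ-learning follows from a regret bound for thresholds and one pointwise minimization. Ties between treatments and flat stretches of $M$ need no separate handling. The only obstruction is a rule that is optimal at the threshold $y^*$ but whose distribution function has already reached $\tau$ at a smaller value.

When this obstruction cannot be excluded, one can fit the regime at a slightly lower level. Given $s<y^*$, choose $\tau'$ and $t$ with $M(s)<\tau'<M(t)<\tau$, and run QIQ-learning at level $\tau'$. Under A1–A4 alone, the argument for (8) below applies. With probability tending to one, the fitted regime then puts mass at most $M(t)+o_p(1)$ on $(-\infty,s]$, so its $\tau$th quantile exceeds $s$. We have not studied how to choose $\tau'$ from the data.

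## 5. Supplementary Materials

### 5.1 Proof of Theorem 2.1

The response under any regime lies between the least and the greatest of the four potential responses, so $\bar q$ is finite. Put $y=\bar q-\zeta$ and choose $\pi$ with $q^\pi>y$. For every $z<y$,

$$
\mathrm{pr}^{\pi^y}(Y\le z)\le\mathrm{pr}^{\pi^y}(Y<y)\le\mathrm{pr}^{\pi}(Y<y)<\tau .
$$

Hence $q^{\pi^y}\ge y$. ∎

### 5.2 Proof of Theorem 2.2

We construct $\Delta_n\to0$ in probability such that, simultaneously for all $y$ and $\rho$,

$$
P_{\hat\Gamma(\cdot,y)}(y)\le M(y)+\Delta_n, \tag{3}
$$

$$
\mathrm{pr}^{\rho,\hat\pi_2^*}(Y\le y)\le P_\rho(y)+\Delta_n. \tag{4}
$$

For the first stage, put

$$
e_n(h)=\sup_z|\hat F_\epsilon(z)-F_\epsilon(z)|+\sum_a\int|d\hat G(\cdot\mid h,a)-dG(\cdot\mid h,a)|\ \le\ 5 .
$$

The triangle inequality gives

$$
|\hat I(y,h,a)-I(y,h,a)|\le e_n(h)\quad\text{for all }y,h,a. \tag{5}
$$

Since $\hat\Gamma(h,y)$ minimizes $\hat I(y,h,\cdot)$, we have $I\{y,h,\hat\Gamma(h,y)\}\le\min_aI(y,h,a)+2e_n(h)$. Integration yields (3) with error $2\int e_n\,d\mu$.

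For the second stage, let $B_n=\{h_2:\hat\pi_2^*(h_2)c(h_2)\ne|c(h_2)|\}$. Membership in $B_n$ requires $|\hat c(h_2)-c(h_2)|\ge|c(h_2)|>0$, so $\mathbb P(h_2\in B_n)\to0$ for each $h_2$ by A1. The integrands in (1) for $\hat\pi_2^*$ and $\pi_2^*$ lie in $[0,1]$ and agree off $B_n$. This yields (4) with error

$$b_n=\sum_a\int\mu(B_n\mid h,a)\,\mu(dh).$$

Set $\Delta_n=2\int e_n\,d\mu+b_n$. By A2 and A3, $\mathbb E\,e_n(h)\to0$ for each $h$. Fubini's theorem and dominated convergence now give $\mathbb E\,\Delta_n\to0$. Finally, (2)–(4) imply, for all $\lambda$,

$$
M(\lambda)\le\mathrm{pr}^{\hat\pi^{\rm TIQ}_\lambda}(Y\le\lambda)\le M(\lambda)+2\Delta_n. \qquad ∎
$$

### 5.3 Proof of Theorem 2.3

We already know that $\hat q\le y^*$. Fix $y<\underline y$ and define the continuous function

$$
K(s)=\int\min_a\{2I(s,h,a)-I(y,h,a)\}\,\mu(dh). \tag{6}
$$

For every $s$ and every rule $\rho$,

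$$
P_\rho(y)\le2P_\rho(s)-K(s), \tag{7}
$$

with equality when $\rho$ selects the minimizer in (6). For that minimizing rule at $s=y^*$,

$$
K(y^*)=P_\rho(y^*)+\{P_\rho(y^*)-P_\rho(y)\}.
$$

The first term is at least $\tau$ and the second is nonnegative. If their sum were $\tau$, then $P_\rho(y)=P_\rho(y^*)=\tau$, giving $\underline y\le q_\rho\le y$, a contradiction. Hence $K(y^*)>\tau$.

By continuity, choose $s<y^*$ with $K(s)>\tau$, and then $t$ with $\tau<M(t)<\{\tau+K(s)\}/2$. Thus

$$
M(s)<\tau<M(t),\qquad 2M(t)-K(s)<\tau .
$$

By (5), $\hat M(s)$ differs from $n^{-1}\sum_i\min_aI(s,H_{1i},a)$ by at most $n^{-1}\sum_ie_n(H_{1i})$, which tends to zero by A2 and A4. The law of large numbers gives $\hat M(s)\to M(s)$ in probability, and likewise at $t$. As $\hat M$ is nondecreasing, $\mathbb P(s\le\hat y\le t)\to1$.

On this event, (3) and monotonicity show that $\hat\rho=\hat\Gamma(\cdot,\hat y)$ satisfies

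$$
P_{\hat\rho}(s)\le P_{\hat\rho}(\hat y)\le M(\hat y)+\Delta_n\le M(t)+\Delta_n. \tag{8}
$$

Combining (4), (7) and (8),

$$
\mathrm{pr}^{\hat\pi^{\rm QIQ}}(Y\le y)\le 2M(t)-K(s)+3\Delta_n .
$$

The right side is below $\tau$ with probability tending to one. Therefore $\mathbb P(\hat q>y)\to1$.

It remains to check the two sufficient conditions. Under (i) every $P_\rho$ is strictly increasing, so $P_\rho(y^*)=\tau$ forces $q_\rho=y^*$. For (ii), note that

$$
P_\rho(y^*)-\tau=\int_{\{h:\,\rho(h)\ne\Gamma(h,y^*)\}}|d(h,y^*)|\,\mu(dh).
$$

Under A5 this vanishes only if $\rho=\Gamma(\cdot,y^*)$ almost everywhere, so $\underline y=f(y^*)$. ∎

### 5.4 Proof of Theorem 2.4

Put $\eta=n^{-1/4}$ and $T_n=n^{-1}\sum_iI\{y^*,H_{1i},\rho(H_{1i})\}$, and define $p_n$ by

$$(1-\eta)T_n+\eta p_n=\tau .$$

Since $T_n=\tau+O_p(n^{-1/2})$, we have $p_n\to\tau$ in probability. We may therefore work on the event $0<p_n<1$, setting $\hat G=G$ off it.

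Let $z(h,a)$ be the least solution of $F_\epsilon(z)=p_n$ if $a=\rho(h)$, and the least solution of $F_\epsilon(z)=(1+p_n)/2$ otherwise. Take $\hat m=m$, $\hat c=c$, $\hat F_\epsilon=F_\epsilon$ and

$$
\hat G(\cdot\mid h,a)=(1-\eta)\,G(\cdot\mid h,a)+\eta\,\delta_{(y^*-z(h,a),\,0)},
$$

where $\delta$ denotes a point mass. The integrals in A3 and A4 are at most $2\eta$, so A1–A4 hold. Moreover,

$$
\hat I(y,h,a)=(1-\eta)I(y,h,a)+\eta F_\epsilon\{y-y^*+z(h,a)\}.
$$

Because $P_\rho(y^*)=M(y^*)$, the treatment $\rho(h)$ minimizes $I(y^*,h,\cdot)$ for almost every $h$. For those $h$ it is the unique minimizer of $\hat I(y^*,h,\cdot)$. Hence, almost surely,

$$\hat M(y^*)=(1-\eta)T_n+\eta p_n=\tau .$$

For $y<y^*$, the choice of a least solution gives $F_\epsilon[y-y^*+z\{h,\rho(h)\}]<p_n$, and so $\hat M(y)<\tau$. Thus $\hat y=y^*$, $\hat\Gamma(\cdot,\hat y)=\rho$ almost everywhere, and $\hat q=q_\rho$.

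If $\underline y<y^*$, choosing $\rho$ with $q_\rho<y^*$ makes QIQ-learning inconsistent. The converse is Theorem 2.3. ∎
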